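# From Bonferroni to Nominal Levels: Dimension-Free Confidence Intervals for Importance Weights in Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample intervals for importance weights under label shift are built by enclosing the $K^2+K$ entries of a linear system in confidence intervals and optimizing over the solutions. Existing guarantees divide the error budget among the entries. We ask what happens when it is not divided. For large $K$, the resulting box typically misses the true system. We prove that it still contains, with high probability, a system that gives the true value of any prescribed linear function of the weights. For exact Poisson intervals with error $\gamma$ per entry, the failure probability is at most $(1+o(1))\gamma$ as $\gamma\to0$. This holds uniformly over the number of classes, the sample sizes and the confusion matrix, and the constant $1$ is optimal. For Clopper–Pearson intervals on multinomial counts, the bound is $\gamma^{1-o(1)}$. For independent Gaussian entries, one extra standard error replaces the Bonferroni correction at every confidence level. These results hold for all multiaffine functions. They yield weight intervals and conformal prediction sets, computed by linear programming, whose calibration does not depend on $K$.

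## 1 Introduction

Under label shift, the importance weights solve $C^*\omega^*=q^*$, where $C^*$ is a source confusion matrix and $q^*$ is the target distribution of predicted labels [10]. Si et al. [13] obtain finite-sample intervals for the weights by interval Gaussian elimination. Li, Han and Ma [9] replace elimination by linear programming over matrix constraints (MaC-LP). They show that their region is the smallest one compatible with the entrywise intervals.

Both works give each entry the error probability $\delta/(K^2+K)$, so that all entries are covered at once. A user, however, typically reports an interval for one weight or decides whether one label enters a prediction set. Such a statement can be correct even when many entrywise intervals are wrong, because the other intervals have room to compensate.

For fixed $K$, invertible $C^*$ and large samples, the delta method suggests that this compensation occurs. It says nothing when $K$ is large, counts are small or $C^*$ is nearly singular. Nor is compensation a general phenomenon. For a standard Gaussian vector $\xi\in\mathbb R^d$, the box $\xi+[-z,z]^d$ contains a zero of $\sum_j y_j^2$ only if every coordinate is covered.

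We show that compensation holds uniformly for functions that are affine in each variable separately, such as determinants. Our contributions are as follows.

- **Dimension-free coverage.** A box of independent exact Poisson intervals meets any fixed multiaffine zero set through the true parameter, with essentially the probability that a single interval covers.
- **An explicit Gaussian rule.** Error bars of $2.96$ standard errors suffice for $95\%$ confidence in every dimension.
- **Calibration of MaC-LP.** We remove the factor $K^2+K$ from the guarantee for each weight. A padding of the nonnegativity constraint is needed near the boundary, and we show that it cannot be omitted.
- **Downstream validity.** Robust conformal prediction keeps its guarantee, although the region need not cover the weight vector.

## 2 Problem formulation and our goal

**Basic notation.** We observe $m$ labeled source points from $P$ and, independently, $n$ unlabeled target points from $Q$. The two laws share the distribution of $X$ given $Y\in[K]$, and $\omega^*_y=Q(Y=y)/P(Y=y)$. For a fixed classifier $g$, let $C^*_{ij}=P\{g(X)=i,Y=j\}$ and $q^*_i=Q\{g(X)=i\}$. Vector inequalities are entrywise, $\Phi$ is the standard normal distribution function, and $\mathbf 1$ is the vector of ones.

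**The matrix-constraint region.** Given entrywise intervals $[\underline C,\overline C]$ and $[\underline q,\overline q]$, call a pair $(C,q)$ in this box *admissible*. The nonnegative solutions of admissible systems form the polyhedron [9, 11]
$$\Omega=\{\omega\ge0:\ \underline C\omega\le\overline q,\ \ \overline C\omega\ge\underline q\}.$$

**Entrywise intervals.** We consider two constructions with error $\gamma$ per entry.

- **(CP)** Use equal-tailed Clopper–Pearson intervals for the cell counts, as in [9].
- **(P)** Assume $m,n>\log(1/\gamma)$. Put $\bar m=(\sqrt m-\sqrt{\log(1/\gamma)})^2$, draw $m'\sim\mathrm{Poisson}(\bar m)$, and keep the first $\min(m',m)$ source points. A cell with count $k$ receives the interval $I(k)/\bar m$. Treat the target sample likewise.

Here $I(k)=[L(k),U(k)]$ is the exact Poisson interval [4]. Its endpoints solve $\mathbb P_{L(k)}(X\ge k)=\mathbb P_{U(k)}(X\le k)=\gamma/2$, where $X\sim\mathrm{Poisson}(y)$ under $\mathbb P_y$, and $L(0)=0$.

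**Our goal: coverage for one functional at a time.** For a fixed $c\in\mathbb R^K$, we want an interval for $c^\top\omega^*$ whose error probability is controlled by $\gamma$ alone.

## 3 Finite-sample inference without the union bound

### 3.1 Preparation: boxes and multiaffine zero sets

A polynomial $p$ on $\mathbb R^d$ is *multiaffine* if it has degree at most one in each variable. Its total degree may be as large as $d$. Our main result follows; the proof is in Appendices B.1–B.3.

**Theorem 3.1.** *There is an absolute constant $A$ with the following property. Let $X_j\sim\mathrm{Poisson}(\lambda_j)$, $j\in[d]$, be independent, and let $p$ be multiaffine with $p(\lambda)=0$. Then for every $\gamma\in(0,1)$,*
$$\mathbb P\Big\{p\text{ has no zero in }\prod_{j=1}^d I(X_j)\Big\}\le\gamma\Big(1+\frac{A}{\sqrt{\log(1/\gamma)}}\Big).$$

The leading constant is optimal: take $p(y)=y_1-\lambda_1$ and let $\lambda_1\to\infty$.

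The proof first conditions on the side of its median on which each count falls. Each interval can then fail in only one direction. A fractional linear change of variables turns the remaining problem into the following version of Markov's inequality. For $S\subseteq[d]$, write $\partial_S=\prod_{j\in S}\partial_j$.

**Proposition 3.2.** *Let $\tilde p$ be multiaffine, let*
$$\mathcal U=\{v\in\mathbb R^d:\ \partial_S\tilde p(v)>0\text{ for all }S\subseteq[d]\},$$
*and suppose $\mathbf 1\notin\mathcal U$. Let $V_j\ge0$ be independent and finitely supported, with $\mathbb EV_j\le\mu$ and $\sup_{a>0}a\,\mathbb P(V_j\ge a)\le w\le\mu$. Then*
$$\mathbb P(V\in\mathcal U)\le w+1300\,\mu^{4/3}.$$

The set $\mathcal U$ need not be convex, so a separating hyperplane is not available. Instead we use the convexity of $\mathcal U$ across moves along the coordinate axes.

Multinomial counts are dependent, but Theorem 3.1 transfers to them with a small loss (Appendix B.4).

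**Corollary 3.3.** *For every $\kappa<1$ there is $\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$ and $m,n\ge\log^2(1/\gamma)$. For every $K$ and every multiaffine $p$ vanishing at $(C^*,q^*)$, the (CP) box contains a zero of $p$ with probability at least $1-\gamma^\kappa$.*

For Gaussian errors, a different argument gives an explicit bound at every level (Appendix B.5).

**Theorem 3.4.** *Let $\xi\sim N(0,I_d)$, and let $p$ be multiaffine with $p(0)=0$ and zero set $Z$. For every $r\ge0$,*
$$\mathbb P\big\{\operatorname{dist}_2(\xi,\ Z+[-1,1]^d)>r\big\}\le2\Phi(-r).$$
*In particular, $\xi+[-1-r,1+r]^d$ meets $Z$ with probability at least $1-2\Phi(-r)$.*

Rescaling covers arbitrary means and known unequal variances. At $95\%$ confidence, the multiplier is $2.96$. For $d=K^2+K$, the Bonferroni multipliers are $3.02$, $3.93$ and $5.20$ at $K=4$, $24$ and $500$.

**Remark 3.5.** The extra standard error cannot be dropped at all levels. Take $p(y)=\prod_j(1+y_j/a)-1$. For large $a$ and then small $z>0$, we have $\mathbb E\log(|1+\xi_1/a|+z/a)<0$. By the law of large numbers, $\xi+[-z,z]^d$ misses $Z$ with probability tending to one as $d\to\infty$.

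### 3.2 Padded MaC-LP: inference at the nominal level

The zero supplied by these results may correspond to a solution with negative coordinates. We therefore relax nonnegativity. For $b\in\mathbb R^K_+$ and $\Delta=\overline C-\underline C$, define
$$\Omega(b)=\{\omega\ge-b:\ \underline C\omega\le\overline q+\Delta b,\ \ \overline C\omega\ge\underline q-\Delta b\}.$$
Thus $\Omega(0)=\Omega$. Call $b$ *certified* if $\Omega(b)$ is bounded, contains a solution of some admissible system, and satisfies $\min_{\Omega(b)}\omega_k>-b_k$ for every $k$. Given such a solution, the usual $2K$ linear programs check this condition. In particular, $b=0$ is certified whenever MaC-LP returns finite intervals with positive lower endpoints.

**Lemma 3.6.** *If $b$ is certified, then every admissible $C$ is invertible, and $C^{-1}q\in\Omega(b)$ for every admissible pair. A certified $b$ exists whenever $\|\underline C^{-1}\|_\infty\|\Delta\|_\infty\le1/4$.*

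The proof, in Appendix B.6, gives $b$ explicitly. Choose $b$ by any data-dependent rule. Set $\widehat\Omega=\Omega(b)$ if $b$ is certified, and $\widehat\Omega=\mathbb R^K$ otherwise. Define
$$\varepsilon(\gamma)=\begin{cases}\gamma\big(1+A'/\sqrt{\log(1/\gamma)}\big)&\text{for (P)},\\ \gamma^\kappa&\text{for (CP), under the conditions of Corollary 3.3},\end{cases}$$
where $A'$ is an absolute constant.

**Theorem 3.7.** *For every $K$, every classifier, every label shift pair and every fixed $c\in\mathbb R^K$,*
$$\mathbb P\Big\{\inf_{\omega\in\widehat\Omega}c^\top\omega\ \le\ c^\top\omega^*\ \le\ \sup_{\omega\in\widehat\Omega}c^\top\omega\Big\}\ge1-\varepsilon(\gamma).$$

The proof, in Appendix B.7, applies Section 3.1 to a bordered determinant. It does not assume that $C^*$ is invertible.

### 3.3 Analysis: what is gained and what is lost

To attain a small error $\delta$, construction (P) may use $\gamma=(1-o(1))\delta$ in place of $\delta/(K^2+K)$. The interval $I(k)$ has length of order $\sqrt{k\log(1/\gamma)}+\log(1/\gamma)$. Hence $\log(K^2/\delta)$ becomes $\log(1/\delta)$ in every entry.

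For example, suppose that $m=n$, that the source confusion counts are diagonal, and that all diagonal and target counts equal $k$. Each MaC-LP interval is then
$$\Big[\frac{L(k)}{U(k)}-\frac{(K-1)\log(2/\gamma)}{L(k)},\ \ \frac{U(k)}{L(k)}\Big],$$
provided its left endpoint is positive. Positivity requires of order $K\log(1/\delta)$ observations per class with our calibration, and $K\log(K^2/\delta)$ with the union bound.

Joint coverage is lost, and the padding is necessary (Appendix B.8).

**Proposition 3.8.** *Fix $\gamma\in(0,1)$ and use (P). There are label shift problems with invertible $C^*$ in which $\Omega$ is empty with probability arbitrarily close to one.*

### 3.4 Downstream task: conformal prediction

Let $r(x,y)\in[0,1]$ be a fixed score. Let $(x_i,y_i)$, $i\le m_1$, be a source calibration sample, independent of the data used for $\widehat\Omega$. Put
$$c(x,y)=(1-\alpha)\Big(e_y+\sum_ie_{y_i}\Big)-\sum_{i:\ r(x_i,y_i)<r(x,y)}e_{y_i},$$
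where $e_y$ is a coordinate vector. By the definition of a weighted quantile, the weighted conformal set with weights $\omega$ is $\{y:c(x,y)^\top\omega>0\}$. Define
$$\widehat F(x)=\Big\{y:\ \sup_{\omega\in\widehat\Omega}c(x,y)^\top\omega>0\Big\}.$$
This takes one linear program per label. When $\widehat\Omega=\Omega$, it is exactly the robust conformal set of [9].

**Corollary 3.9.** *For an independent test point $(X_0,Y_0)\sim Q$,*
$$\mathbb P\{Y_0\in\widehat F(X_0)\}\ge(1-\alpha)\big(1-\varepsilon(\gamma)\big).$$

The proof is in Appendix B.7.

## 4 Discussion

The union bound pays for covering every entry of a linear system. A single linear function of the solution needs only a zero of one determinant, and the cost of capturing that zero does not grow with the dimension.

The results have limitations. Theorem 3.4 is explicit, but we have not made the constants in Theorem 3.1 and Corollary 3.3 numerically useful. Those results establish the dependence on $K$ and $\gamma$; they do not certify $95\%$ coverage from $95\%$ entrywise intervals. Whether the error in Theorem 3.1 is at most $\gamma$ at conventional levels remains open, as does the sharp constant for (CP). Finally, the vector $c$ must be chosen independently of the estimation data. Simultaneous intervals for all weights follow by a union bound over $K$ functionals.

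## Appendix A. Details of related work

**Avoiding joint coverage.** Fieller [3] treats a ratio of Gaussian means exactly. Calibrated projection [7] targets one component of a parameter, with asymptotic guarantees in fixed dimension. For interval Markov models, Meggendorfer et al. [15] reduce the cost of the union bound by using the structure of the model. We know of no earlier dimension-free guarantee for a box of uncorrected intervals and an arbitrary multiaffine function.

**Neighborhoods of zero sets.** The closest result to Theorem 3.4 is due to Klartag [8]. He compares Gaussian neighborhoods of holomorphic zero sets with those of complex hyperplanes, including neighborhoods defined by complex norms. His argument uses the complex structure, and Remark 3.5 shows that the exact comparison fails in our setting. The idea of moving along the zero set comes from [8] and from the stochastic representation of mean curvature flow [14].

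**Other ingredients.** Positivity regions of multiaffine polynomials that are stable under positive translations are studied by Fang and Ma [2]. The last step of Appendix B.1 adapts the stopping argument of [5]. The padded region is a linear relaxation in the spirit of [1], and its certificate adapts the connectedness argument of [6].

## Appendix B. Proofs

### B.1 Proof of Proposition 3.2

The set $\mathcal U$ is open. By Taylor's formula it is *increasing*: $v\in\mathcal U$ and $v'\ge v$ imply $v'\in\mathcal U$.

**Step 1: an exchange property.** We claim the following.

> (E) If $x+a_ie_{j(i)}\in\mathcal U$ for finitely many $i$, with $a_i>0$, then every convex combination of these points lies in $\mathcal U$.

Let $J$ be the set of axes $j(i)$, and put $c_S=\partial_S\tilde p(x)$. The hypothesis gives $c_S>0$ when $S$ meets $J$. It also gives $c_S+a_ic_{S\cup\{j(i)\}}>0$ when $S$ avoids $J$.

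Expand $\partial_S\tilde p$ at $x+\sum_i\pi_ia_ie_{j(i)}$, for a probability vector $\pi$. If $S$ meets $J$, the constant term is positive and all other terms are nonnegative. Otherwise the expansion is at least $\sum_i\pi_i(c_S+a_ic_{S\cup\{j(i)\}})>0$. This proves (E).

**Step 2: balls in bins.** Let $\mathcal W\subset\mathbb R^{d'}$ be open and increasing, with property (E). Suppose $\mathbf 1/M\notin\mathcal W$ for a positive integer $M$. Let $N$ be the vector of counts when $r$ balls are thrown independently and uniformly into $d'$ bins. We show that
$$\mathbb P(N\in\mathcal W)\le33\,rM/d'.\tag{1}$$

For $0\le s\le1/2$, define
$$\Psi(N,s)=1\wedge\min\Big\{\frac4M\sum_i(u_i-s)_+^3:\ u\in[0,1]^{d'},\ N+\frac{\mathbf 1-u}M\notin\mathcal W\Big\},$$
with $\min\emptyset=\infty$. Then $\Psi(0,0)=0$, and $\Psi(N,s)=1$ if $N\in\mathcal W$. Put $h=3M/d'$. It suffices to prove that, for $s+h\le1/2$,
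$$\frac1{d'}\sum_i\Psi(N+e_i,s+h)\le\Psi(N,s)+\frac{33M}{d'}.\tag{2}$$
Indeed, iterating (2) gives (1) when $rh\le1/2$, and otherwise (1) is trivial.

We may assume $\Psi(N,s)<1$. Take a minimizer $u$, and set
$$x_i=(u_i-s-h)_+,\qquad B=\frac4M\sum_ix_i^3,\qquad \Delta_i=\Psi(N+e_i,s+h)-B\le1.$$
Since $(x+h)^3\ge x^3+3hx^2$,
$$\Psi(N,s)\ge B+\frac{36}{d'}\sum_ix_i^2.\tag{3}$$

Fewer than $16M$ indices have $u_i>3/4$. Sort the others by decreasing $\Delta_i$. Cut them into consecutive blocks $J_2,J_3,\dots$ of sizes $2^kM$, the last possibly incomplete.

Consider a complete block $J_k$, and let $\epsilon=2^{-k}$. Increase $u$ by $\epsilon$ on $J_k$, obtaining $u'\in[0,1]^{d'}$. The average of the points $N+e_i+(\mathbf 1-u')/M$ over $i\in J_k$ is $N+(\mathbf 1-u)/M\notin\mathcal W$. By (E), one of these points lies outside $\mathcal W$. Using $(x+\epsilon)^3-x^3\le4\epsilon x^2+\frac{13}4\epsilon^3$, we obtain
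$$\min_{i\in J_k}\Delta_i\le\frac{16\epsilon}M\sum_{i\in J_k}x_i^2+13\epsilon^2.$$
This bounds every $\Delta_i$ in $J_{k+1}$, so
$$\sum_{i\in J_{k+1}}\Delta_i\le32\sum_{i\in J_k}x_i^2+26M2^{-k}.$$
Add these bounds, and use $\Delta_i\le1$ on $J_2$ and on the excluded indices. The result is
$$\sum_i\Delta_i\le(16+4+13)M+32\sum_ix_i^2.$$
Together with (3), this proves (2).

**Step 3: compound Poisson vectors.** Let $S(t)$ have independent compound Poisson coordinates. Assume that their jump measures $\nu_j$ have finite support in $(0,\infty)$, and that $\int a\,d\nu_j\le\mu'$. For $\eta>0$, we claim that
$$y+\eta\mathbf 1\notin\mathcal U\quad\Longrightarrow\quad\mathbb P\{y+S(1)\in\mathcal U\}\le33\mu'/\eta.\tag{4}$$

By a limiting argument, assume $\int a\,d\nu_j<\mu'$. Represent each atom $(j,a)$ by $\lceil M\eta\,\nu_j\{a\}/\mu'\rceil$ bins. Each bin receives an independent Poisson number of balls with mean $\mu'/(\eta M)$, and each such ball adds $ae_j$ to $y$. The resulting vector stochastically dominates $y+S(1)$.

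The preimage $\mathcal W$ of $\mathcal U$ under this affine map is open and increasing, and satisfies (E). For large $M$, the image of $\mathbf 1/M$ is at most $y+\eta\mathbf 1$, so $\mathbf 1/M\notin\mathcal W$. Averaging (1) over the total number of balls gives (4).

**Step 4: the leading constant.** The proposition is trivial for $\mu=0$ and for $\mu>1/64$. Otherwise put $\eta=\mu^{1/3}\le1/4$ and $\varrho=1/(1-\eta^2)$. Let $\nu_j$ be $\varrho$ times the law of $V_j$ restricted to $(\eta,\infty)$.

For $a\ge\eta$ we have $\mathbb P(V_j>a)\le\eta^2$, and hence
$$\mathbb P\{S_j(1)>a\}\ge1-e^{-\varrho\,\mathbb P(V_j>a)}\ge\mathbb P(V_j>a).$$
Thus $\eta\mathbf 1+S(1)$ stochastically dominates $V$.

Let $\tau$ be the first time at which $S(t)+(1-\eta)\mathbf 1\in\mathcal U$. By (4), $\mathbb P(\tau\le1)\le33\varrho\mu/\eta$. On the event $\{\tau\le1,\ S(\tau)+2\eta\mathbf 1\notin\mathcal U\}$, apply (4) again using the strong Markov property. The probability that this event occurs and $\eta\mathbf 1+S(1)\in\mathcal U$ is at most $(33\varrho\mu/\eta)^2$.

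It remains to bound the probability that $\tau\le1$ and $S(\tau)+2\eta\mathbf 1\in\mathcal U$. In a state $x$ before time $\tau$, let $a_j$ be the smallest atom of $\nu_j$ with $x+2\eta\mathbf 1+a_je_j\in\mathcal U$, or $\infty$ if there is none. Then $\sum_j(1-3\eta)/a_j<1$. Otherwise (E) would give a point of $\mathcal U$ below $x+(1-\eta)\mathbf 1$.

The total rate of such jumps is therefore at most $\sum_j\varrho w/a_j\le\varrho w/(1-3\eta)$. Consequently,
$$\mathbb P(V\in\mathcal U)\le\frac{\varrho w}{1-3\eta}+\Big(\frac{33\varrho\mu}\eta\Big)^2\le w+(14+1240)\mu^{4/3}.\qquad\square$$

### B.2 Proof of Theorem 3.1

By enlarging $A$, we may assume that $\gamma$ is below an absolute constant. Put $\beta=\gamma/2$ and $\ell=\Phi^{-1}(1-\beta)^2/2$. Then $\beta\le e^{-\ell}$ and $\gamma\asymp e^{-\ell}/\sqrt\ell$. All implicit constants in B.2 and B.3 are absolute. Coordinates with $\lambda_j=0$ are always covered and can be fixed at $0$.

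Consider one coordinate, and generate $X$ from a uniform variable by the quantile transform. Its *side* is $\varsigma=+1$ if that variable exceeds $1/2$, and $\varsigma=-1$ otherwise. Fix a side, and let $E_0$ be the corresponding event.

The word *beyond* means larger on side $+$ and smaller on side $-$. The *rear* endpoint $T$ of $I(X)$ is $L(X)$ on side $+$ and $U(X)$ on side $-$. The other endpoint is the *front*.

A *ladder* consists of events $E_0\supseteq E_1\supseteq\cdots$ with null intersection, determined by this coordinate, and of deterministic points $f_l,\theta_l,u_l$, with $\theta_0=u_{-1}=\lambda$. It may *stop* at level $l$ if the segment from $\theta_l$ to $u_{l-1}$ lies in $I(X)$ on $E_l$; we then set $E_{l+1}=\emptyset$. At every other level with $\mathbb P(E_l)>0$, we require:

1. Each of $f_l,\theta_l,\theta_{l+1},u_l$ is beyond its predecessor, and $u_l$ is beyond $u_{l-1}$.
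2. On $E_l$, the front is at or beyond $u_l$.
3. On $E_l\setminus E_{l+1}$, the rear is not beyond $\theta_{l+1}$.

Let $T_l=\theta_{l+1}$ on $E_{l+1}$ and $T_l=T$ otherwise. Define
$$v_l(y)=\frac{y-f_l}{\theta_l-f_l}\cdot\frac{u_l-\theta_l}{u_l-y},\qquad V^{(l)}=v_l(T_l)_+.$$
The map $v_l$ sends $f_l,\theta_l,u_l$ to $0,1,\infty$.

**Lemma B.1.** *For each $\lambda>0$ and each side, there is a ladder such that each $V^{(l)}$ is finitely supported given $E_l$, and*
$$\sup_{a>0}a\,\mathbb P(V^{(0)}\ge a\mid E_0)\le\gamma\big(1+O(\ell^{-1/2})\big),\qquad\mathbb E(V^{(0)}\mid E_0)=O(\gamma\ell),$$
$$\mathbb E(V^{(l)}\mid E_l)\le e^{-1.05\ell}\,l^{-2}\qquad(l\ge1).$$

We prove the lemma in B.3. Condition on all sides. Define a box $B_l$ whose factor in each coordinate is the segment from $\theta_l$ to $u_{l-1}$ on $E_l$, and $I(X)$ otherwise. Then $B_0=\{\lambda\}$ contains a zero of $p$, and almost surely $B_l=\prod_jI(X_j)$ for all large $l$.

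Now condition on which coordinates satisfy $E_l$, and on the counts of all other coordinates. Suppose $B_l$ contains a zero. Fix at that zero every coordinate that fails $E_l$ or whose ladder stops at $l$. The remaining coordinates are independent, each conditioned on its own event $E_l$.

In each remaining coordinate, substitute
$$y=v_l^{-1}(v)=\frac{f_l+\vartheta u_lv}{1+\vartheta v},\qquad\vartheta=\frac{\theta_l-f_l}{u_l-\theta_l}>0.$$
Clearing denominators gives a multiaffine polynomial $\tilde p$. For $v\ge0$, the numbers $\partial_S\tilde p(v)$ are positive multiples of the values of $p$ at the corners of the box spanned by $v_l^{-1}(v)$ and $u_l$.

A multiaffine function has no zero in a box exactly when its corner values share a strict sign. Change the sign of $p$ so that it is nonnegative at the corner $u_l$. The box is then free of zeros exactly when $v\in\mathcal U$.

The zero in $B_l$ shows that $\mathbf 1\notin\mathcal U$. By conditions 1–3, the box corresponding to $V^{(l)}$, together with the fixed coordinates, lies in $B_{l+1}$. Hence Proposition 3.2 bounds the conditional probability that $B_{l+1}$ has no zero. Summing over $l$ and using Lemma B.1 gives
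$$\gamma\big(1+O(\ell^{-1/2})\big)+O\big((\gamma\ell)^{4/3}\big)+O(e^{-1.05\ell})=\gamma\big(1+O(\ell^{-1/2})\big).\qquad\square$$

### B.3 Proof of Lemma B.1

**Preliminaries.** Let $D(x,y)=x\log(x/y)-x+y=\int_x^y(1-x/t)\,dt$. Elementary estimates give
$$\begin{aligned}(\sqrt y-\sqrt x)^2\le D(x,y)&\le\min\{2(\sqrt y-\sqrt x)^2,\ (y-x)^2/y\}&&(y\ge x),\\ 2(\sqrt x-\sqrt y)^2\le D(x,y)&\le(x-y)^2/(2y)&&(y\le x).\end{aligned}\tag{5}$$

We use the following consequence of the Zubkov–Serov inequality [16]. For a binomial$(m,\theta)$ variable, both closed tails at $k$ have probability at least $\Phi\big(-\sqrt{2m\,\mathrm{KL}(k/m\,\|\,\theta)}\big)$. Its Poisson limit and Chernoff's bound give
$$\{y:D(k,y)\le\ell\}\subseteq I(k)\subseteq\{y:D(k,y)\le\log(1/\beta)\}.\tag{6}$$

The function $D$ is homogeneous, $D((r+c)^2,r^2)$ decreases in $r$, and $D(1,0.16)<1$. It follows that
$$\sqrt{U(k)}\ge\sqrt k+\sqrt{\ell/2},\qquad\sqrt{L(k)}\le\max\{0.4\sqrt\ell,\ \sqrt k-0.6\sqrt\ell\}.\tag{7}$$
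A Poisson median differs from $\lambda$ by at most $\sqrt\lambda$. Therefore $\varsigma(\sqrt X-\sqrt\lambda)\ge-1$ on $E_0$.

**Construction.** On side $-$, stop at level $0$ if $\lambda\le U(0)=\log(1/\beta)$. This is allowed, since $L(X)\le\lambda$ whenever $X$ is at most the median. In the remaining cases on this side, $\lambda>\ell$.

Put $y(t)=(\sqrt\lambda+\varsigma t\sqrt\ell)^2$. Let $x(t)$ be the point beyond $y(t)$ with $D(x(t),y(t))=\ell$. On side $-$, we define $x(t)$ only when $y(t)>\ell$.

Take $h=1/3$ on side $+$ and $h=0.55$ on side $-$, and let $t_l=\ell^{-1/2}+lh$. Define
$$E_{l+1}=\{X\text{ is beyond }x(t_l)\},\qquad u_l=y(t_{l+1}+0.02),$$
where the event is empty if $x(t_l)$ is undefined. For $l\ge1$, let $f_l=y(t_l)$ and $\theta_l=y(t_l+0.01)$. We choose $f_0$ below.

On side $-$, stop at the first $l\ge1$ with $y(t_l)\le\ell$. This is allowed because $U(X)\ge\ell\ge\theta_l$, while $L(X)\le u_{l-1}$ by the preceding level.

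Condition 1 is immediate. Off $E_{l+1}$, (6) shows that $T$ is not beyond $y(t_l)$, which gives condition 3. Condition 2 follows from (7):

- At level $0$, use $\varsigma(\sqrt X-\sqrt\lambda)\ge-1$ and $h+0.02\le0.57$. On side $-$, also use $\sqrt{u_0}\ge0.4\sqrt\ell$.
- At later levels on side $+$, use $X>y(t_{l-1})$ and $2h+0.02<1/\sqrt2$.
- At later levels on side $-$, use $\sqrt X\le\sqrt{y(t_{l-1})}-\sqrt{\ell/2}$, together with $2h+0.02<1/\sqrt2+0.6$ and $\sqrt{u_l}\ge0.43\sqrt\ell$.

Finite support is clear from the construction.

**Levels $l\ge1$.** Here $V^{(l)}=v_l(\theta_{l+1})1_{E_{l+1}}$. The square roots of $f_l,\theta_l,\theta_{l+1},u_l$ are comparable, and their differences are fixed multiples of $\sqrt\ell$. Hence $v_l(\theta_{l+1})=O(1)$.

Let $G(t)=D(x(t),\lambda)$, so $G(0)=\ell$. Implicit differentiation and the logarithmic–geometric mean inequality give
$$\frac{dx}{dy}=\frac{x/y-1}{\log(x/y)}\ge\sqrt{x/y}.$$
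Since $|\log(x/\lambda)|=|\log(x/y)|+|\log(y/\lambda)|$, we get
$$G'(t)\ge2\sqrt\ell\,\Big(\frac{|x-y|}{\sqrt y}+\sqrt x\,|\log(y/\lambda)|\Big).$$

By (5), on side $+$ this is at least $\ell(2\sqrt2+4t)$. On side $-$, put $\sigma=\sqrt{y/\ell}>1$. The bound is then at least
$$\ell\{2+4(\sigma-1)\log(1+t/\sigma)\}\ge\ell\{2+4(1-1/\sigma)\log(1+t)\}.$$
On the first half of $[t_{l-1},t_l]$, we have $\sigma\ge1+h/2$. On both sides, therefore, there is an absolute $c>0$ such that
$$\Gamma_l:=G(t_l)-G(t_{l-1})\ge(1.1+c\log l)\,\ell.\tag{8}$$

Let $a<a'$ be the numbers $x(t_{l-1})$ and $x(t_l)$ in increasing order. Then $\Gamma_l=\int_a^{a'}|\log(x/\lambda)|\,dx$. The bound on $dx/dy$ gives $\sqrt{a'}-\sqrt a\ge h\sqrt\ell$, so $a'-a\ge h^2\ell$.

By log-concavity, the ratio of two nested Poisson tails is at most the ratio of their boundary masses. Consequently,
$$-\log\mathbb P(E_{l+1}\mid E_l)\ge\int_{a+1}^{a'}|\log(x/\lambda)|\,dx.$$
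On side $+$, the omitted integral over $[a,a+1]$ is at most $\Gamma_l/(a'-a)$. On side $-$, (5) gives $a'\le2a+2\ell$, so the omitted integral is at most $\Gamma_l/(a'-a)+\int_0^1\log(2\ell/t)\,dt$. With (8), this proves the bound for $l\ge1$.

**Level $0$: a tail bound.** A *tail event* is $F=\{X\ge k\}$ on side $+$, or $F=\{X\le k\}$ on side $-$. Write $R_F(y)=\mathbb P_y(F)$. We use three facts.

- $|R_F'(y)|$ equals $\mathbb P_y(X=k-1)$ on side $+$, and $\mathbb P_y(X=k)$ on side $-$.
- $|R_F'(y)|/R_F(y)=|\mathbb E_y(X\mid F)-y|/y$ increases as $F$ shrinks.
- $R_F$ is convex on $[0,k-1]$ on side $+$, and on $[k,\infty)$ on side $-$.

Let $F_y=\{T\text{ is beyond }y\}$. It is the largest tail event with $R_F(y)<\beta$, or is empty. By (6), $U(k)\ge k$, and $L(k)\le k-1$ for $k\ge2$. These inequalities justify the uses of convexity below.

Put $s=|R_{F_\lambda}'(\lambda)|/R_{F_\lambda}(\lambda)$. In the exceptional case of side $+$ with $\lambda<L(1)$, put $s=1/\lambda$ instead. Set $f_0=\lambda-\varsigma/s$, which is nonnegative. We claim that for every $y$ beyond $f_0$,
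$$\{1+s\varsigma(y-\lambda)\}\,\mathbb P_\lambda(F_y)\le\beta(1+O(\beta)).\tag{9}$$

First exclude the exceptional case. If $y$ is beyond $\lambda$, then $F_y\subseteq F_\lambda$, and convexity gives
$$\beta\ge R_{F_y}(y)\ge R_{F_y}(\lambda)(1+s|y-\lambda|).$$
Otherwise $F_y\supseteq F_\lambda$. Monotonicity of the logarithmic derivative, followed by convexity, gives
$$\frac{R_{F_y}(y)}{R_{F_y}(\lambda)}\ge\frac{R_{F_\lambda}(y)}{R_{F_\lambda}(\lambda)}\ge1-s|y-\lambda|.$$

In the exceptional case, the first argument applies for $y\ge L(1)$, because $|R_F'(\lambda)|/R_F(\lambda)\ge1/\lambda$ when $k\ge2$. For $0<y<L(1)$, the left side of (9) is at most $L(1)=-\log(1-\beta)$. This proves (9).

**Level $0$: the contribution off $E_1$.** Let $W=\{1+s\varsigma(T-\lambda)\}_+$. Off $E_1$, the rear is not beyond $(\sqrt\lambda+\varsigma)^2$. Hence
$$V^{(0)}\le\big(1+O(\ell^{-1/2})\big)W,\qquad W\le a^*:=1+s(2\sqrt\lambda+1).$$
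By (9), $a\,\mathbb P(W\ge a)\le\beta(1+O(\beta))$ for all $a>0$.

Also, $a^*\mathbb P(W>1)=a^*\mathbb P(F_\lambda)=O(1)$. Indeed, $s\,\mathbb P(F_\lambda)$ is a single Poisson mass, and so is $O(\min\{1,\lambda^{-1/2}\})$; in the exceptional case it is at most $1$ and $\lambda<1$. Integrating the tail gives
$$\mathbb E(W;E_1^c)\le\int_0^1\min\{1,2\beta/a\}\,da+\int_1^{a^*}\min\{\mathbb P(F_\lambda),2\beta/a\}\,da=O(\beta\ell).$$

**Level $0$: the contribution on $E_1$.** Suppose $E_1$ is nonempty, with boundary count $k$. Since $G'\ge2\ell$, we have $G(t_0)\ge\ell+2\sqrt\ell$. If $\lambda<1$, we are on side $+$, and $y(t_0)\ge1$. The identity
$$D(x,\lambda)=D(x,y)+D(y,\lambda)+(x-y)\log(y/\lambda)$$
then gives $G(t_0)\ge\ell+\sqrt\ell\log(1/\lambda)$. Combining these bounds,
$$G(t_0)\ge\ell+\sqrt\ell+\log^+(1/\lambda).$$

Chernoff's bound gives $\mathbb P(E_1)\le e^{-G(t_0)}<\beta$. Hence $E_1\subseteq F_\lambda$, $E_1\subseteq E_0$, and $s\,\mathbb P(E_1)\le|R_{E_1}'(\lambda)|$.

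Stirling's bound gives $\mathbb P(X=k)\le e^{-G(t_0)}/\sqrt{k\vee1}$. On side $+$, we have $|R'_{E_1}(\lambda)|=(k/\lambda)\mathbb P(X=k)$ and $k=O(\lambda+\ell)$. On side $-$, we have $\lambda=O(\ell(k\vee1))$. Since $v_0(\theta_1)=O\big(1+s(\sqrt{\lambda\ell}+\ell)\big)$, both sides give
$$v_0(\theta_1)\,\mathbb P(E_1)=O\big(\ell^{3/2}(1+1/\lambda)e^{-G(t_0)}\big)=O(\gamma\ell^{-1/2}).$$
Conditioning on $E_0$ at most doubles probabilities. Adding the two contributions proves the lemma. $\square$

### B.4 Proof of Corollary 3.3

Fix $\kappa'\in(\max\{\kappa,0\},1)$. Choose $\eta>0$ small in terms of $\kappa'$, then $\eta_0\le\eta$ small in terms of $\eta$, and finally $\gamma$ small. Keep $\ell$ as in B.2, and set $\gamma'=2e^{-\kappa'\ell}$.

Call a cell *heavy* if its probability exceeds $\eta_0$, and *light* otherwise. All heavy cells are covered except with probability $2\gamma/\eta_0$. Fix their variables in $p$ at the true values.

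We treat the source sample; the target is identical. For this proof only, put $\bar m=m+4\sqrt{m\ell}$. Extend the sample to an infinite sequence, and draw $m'\sim\mathrm{Poisson}(\bar m)$. Let $k_j$ and $k_j'$ be the counts among the first $m$ and $m'$ points. The $k_j'$ are independent Poisson variables. Except with probability $O(e^{-\ell})$, the following hold.

1. *$m\le m'\le m+8\sqrt{m\ell}$.* This follows from Chernoff's bound.
2. *Every light cell has $k_j'\le t:=e^2\eta_0\bar m$.* A light cell of probability $\theta_j$ violates this with probability at most $(\theta_j/(e\eta_0))^t\le(\theta_j/\eta_0)e^{-t}$. Sum over cells.
3. *Every light cell has $k_j'-k_j\le\eta(\sqrt{k_j'\ell}+\ell)$.* Given the $k_j'$, the difference is hypergeometric, with mean at most $8k_j'\sqrt{\ell/m}$. Put $r_j=(8e/\eta)\sqrt{k_j'/m}$, which is at most $e^{-2/\eta}$ by item 2. Chernoff's bound gives failure probability at most $r_j^{\eta\ell}\le r_j^2e^{-2\ell+4/\eta}$. Finally, $\sum_jr_j^2\le2(8e/\eta)^2$.

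Fix a light cell on this event and drop its index. Item 3 gives $0\le\sqrt{k'}-\sqrt k\le2\sqrt{\eta\ell}$. Take $y'$ in the Poisson interval for $k'$ with error $\gamma'$. By (5) and (6), $D(k',y')\le\kappa'\ell$ and $|\sqrt{y'}-\sqrt{k'}|\le\sqrt\ell$.

Put $y=y'm/\bar m=(1-\epsilon)y'$, where $\epsilon\le4\sqrt{\ell/m}$. Then
$$D(k',y)-D(k',y')\le\epsilon(k'-y')+\epsilon^2k'=O(\sqrt{\eta_0}\,\ell),$$
$$D(k,y)-D(k',y)=\int_k^{k'}\log(y/x)\,dx\le4(\sqrt{k'}-\sqrt k)(\sqrt y-\sqrt k)_+=O(\sqrt\eta\,\ell).$$
Both $k$ and $y$ are $O(\eta_0m)$, and $D(m-k,m-y)=\int_k^y\frac{x-k}{m-x}\,dx$. Therefore
$$m\,\mathrm{KL}(k/m\,\|\,y/m)=D(k,y)+D(m-k,m-y)\le(1+O(\eta_0))D(k,y)\le\ell.$$
By the Zubkov–Serov bound, $y'/\bar m=y/m$ lies in the Clopper–Pearson interval.

Thus, on the light cells, the (CP) box contains the rescaled Poisson box with error $\gamma'$. By Theorem 3.1, the total failure probability is $O(\gamma')+2\gamma/\eta_0+O(e^{-\ell})\le\gamma^\kappa$. $\square$

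### B.5 Proof of Theorem 3.4

For $0<t\le1$, let $s=\sqrt t$ and $\rho(x,t)=\operatorname{dist}_2(x,Z+[-s,s]^d)$. Thus
$$\rho(x,t)^2=\min_{y\in Z}\sum_j(|x_j-y_j|-s)_+^2.$$

**A curvature bound.** Suppose $\rho=\rho(x,t)>0$, and take a minimizer $y$. Reflect coordinates so that $x\ge y$, and put $u_j=(x_j-y_j-s)_+$.

By minimality, the open box centered at $x$ with half-widths $s+u_j$ contains no zero. We may therefore assume $p\ge0$ on its closure.

Let $g=\nabla p(y)$ and $H=\nabla^2p(y)$. If $u_j>0$, then $g_j\ge0$. In fact $g_j>0$, since otherwise $p$ vanishes on the $j$th coordinate line through $y$ and the cost can be lowered. Hence $Z$ is smooth near $y$, and the Lagrange condition gives $\nu:=g/|g|=u/\rho$.

For distinct $i,j$ in the support of $u$, the point $y+2se_i+2se_j$ lies in the closed box. Evaluating $p$ there gives
$$H_{ij}\ge-(g_i+g_j)/(2s).$$
The diagonal of $H$ vanishes. With $\Pi$ the projection onto $\nu^\perp$, we obtain
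$$\operatorname{tr}(\Pi H)=-\nu^\top H\nu\le|g|\,\|\nu\|_1/s.$$

Near $y$, write $Z=\{y+k-\phi(k)\nu:k\perp\nu\}$, where $\phi(k)=k^\top Hk/(2|g|)+O(|k|^3)$. Put $\sigma=(x-u-y)/s\in[-1,1]^d$, so that $\nu^\top\sigma=\|\nu\|_1$. Then
$$\rho(x+h,t')\le\tilde\rho(x+h,t'):=\big|\{\rho+\nu^\top h+\phi(\Pi h)\}\nu-(\sqrt{t'}-s)\sigma\big|.$$
The function $\tilde\rho$ is smooth near $(x,t)$ and equals $\rho$ there. At that point,
$$|\nabla\tilde\rho|=1,\qquad\Big(\partial_t+\frac12\Delta\Big)\tilde\rho=-\frac{\|\nu\|_1}{2s}+\frac{\operatorname{tr}(\Pi H)}{2|g|}\le0.\tag{10}$$

**Comparison with one dimension.** Let $\psi$ be smooth, even, nondecreasing on $[0,\infty)$, and constant outside a compact set. For a standard normal $\zeta$, put $\chi(r,t)=\mathbb E\psi(r+\sqrt{1-t}\,\zeta)$. This function is even, is nondecreasing in $r\ge0$, and satisfies $\chi_t+\chi_{rr}/2=0$.

Set $G(x,t)=\chi(\rho(x,t),t)$. The function $\rho^2-|x|^2$ is concave in $x$, and $\chi$ is a smooth nondecreasing function of $r^2$. Thus $G$ is bounded, locally Lipschitz, and locally semiconcave in $x$.

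By (10), $(\partial_t+\Delta/2)G\le0$ almost everywhere on $\{\rho>0\}$. Almost everywhere on $\{\rho=0\}$, we have $\Delta G=0$ and $\partial_tG=-\chi_{rr}(0,t)/2\le0$. Semiconcavity makes the singular part of $\Delta G$ nonpositive, so the inequality holds in distributions.

Integrating against the heat kernel shows that $\mathbb EG(\sqrt t\,\xi,t)$ is nonincreasing in $t$. Since $0\in Z$, its limit at $t=0$ is $\chi(0,0)$. Therefore
$$\mathbb E\psi(\rho(\xi,1))\le\mathbb E\psi(\zeta).$$
Letting $\psi$ approximate the indicator of $\{|\cdot|>r\}$ proves the theorem. $\square$

### B.6 Proof of Lemma 3.6

Suppose $(C,q)$ is admissible, $C\omega=q$ and $\omega\ge-b$. Writing $q=C(\omega+b)-Cb$ shows that $\omega\in\Omega(b)$.

Let $b$ be certified, and let $\mathcal S$ be the set of admissible pairs with a solution in $\Omega(b)$. It is nonempty, and it is closed because $\Omega(b)$ is compact.

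For a pair in $\mathcal S$, consider its affine space of solutions. Its intersection with the compact set $\Omega(b)$ equals its intersection with the open set $\{\omega>-b\}$. By connectedness, the affine space is compact, hence a point. So $C$ is invertible.

Continuity of $C^{-1}q$ now shows that $\mathcal S$ is relatively open. The admissible box is connected, so it equals $\mathcal S$.

For existence, use maximum norms, and put $\varkappa=\|\underline C^{-1}\|\|\Delta\|\le1/4$. Every admissible matrix is invertible. Let $\hat\omega$ solve any admissible system, and define
$$e=\|\underline C^{-1}\|\,\|\overline q-\underline q\|+2\varkappa\|\hat\omega\|>0,\qquad b_0=3(e+\|\hat\omega_-\|),\qquad b=b_0\mathbf 1,$$
where $\hat\omega_-$ is the negative part. Then $\hat\omega\in\Omega(b)$. For any $\omega\in\Omega(b)$, the constraints give
$$\|\underline C(\omega-\hat\omega)\|\le\|\overline q-\underline q\|+\|\Delta\|\,(b_0+\|\omega\|+\|\hat\omega\|).$$
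Hence
$$\|\omega-\hat\omega\|\le\frac{e+\varkappa b_0}{1-\varkappa}\le\frac73e+\|\hat\omega_-\|.$$
Thus $\Omega(b)$ is bounded and lies in $\{\omega>-b\}$. $\square$

### B.7 Proofs of Theorem 3.7 and Corollary 3.9

The polynomial
$$p(C,q)=\det\begin{pmatrix}C&q\\ c^\top&c^\top\omega^*\end{pmatrix}$$
is multiaffine in the entries of $(C,q)$. It vanishes at $(C^*,q^*)$, because $C^*\omega^*=q^*$.

Under (P), Chernoff's bound and (5) give $\mathbb P(m'>m)\le\gamma^2$, and likewise for the target. The counts are therefore within total variation distance $2\gamma^2$ of independent Poisson counts with means $\bar mC^*_{ij}$ and $\bar nq_i^*$. By Theorem 3.1 for (P), or Corollary 3.3 for (CP), an admissible zero of $p$ exists with probability at least $1-\varepsilon(\gamma)$.

If $\widehat\Omega=\mathbb R^K$, there is nothing more to prove. Otherwise, Lemma 3.6 shows that this zero has $C$ invertible and $C^{-1}q\in\widehat\Omega$. The identity
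$$p(C,q)=\det C\cdot(c^\top\omega^*-c^\top C^{-1}q)$$
then proves Theorem 3.7.

For the corollary, Theorem 2 of [12] states that the weighted conformal set with the true weights has coverage at least $1-\alpha$. In our notation, $\mathbb P\{c(X_0,Y_0)^\top\omega^*>0\}\ge1-\alpha$. The vector $c(X_0,Y_0)$ is independent of $\widehat\Omega$. Condition on it and apply Theorem 3.7. $\square$

### B.8 Proof of Proposition 3.8

Take
$$C^*=\frac1{2K}\Big(I+\frac{\mathbf 1\mathbf 1^\top}K\Big),\qquad\omega^*=Ke_1.$$
Then $q_1^*=(K+1)/(2K)$, and $q_i^*=1/(2K)$ for $i>1$. For every $\omega\ge0$ and $i>1$,
$$\frac{(C^*\omega)_i}{q_i^*}\ge\frac1K\sum_j\omega_j\ge\frac{(C^*\omega)_1}{q_1^*}.$$

Let $m\to\infty$. The matrix $C^*$ is positive, so the relative errors of $\underline C$ and $\overline C$ tend to zero in probability. In this limit, $\Omega$ is empty whenever $\overline q_i/q_i^*<\underline q_1/q_1^*$ for some $i>1$.

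As $n\to\infty$, the probability of this event tends to
$$\mathbb P\Big\{\sqrt{K+1}\,\min_{2\le i\le K}(\zeta_i+z)<\zeta_1-z\Big\},$$
where the $\zeta_i$ are independent standard normals and $z=\Phi^{-1}(1-\gamma/2)$. This probability tends to one as $K\to\infty$. $\square$
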